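# THE THREE STEPSIZES OF NORMALIZED ITERATIVE HARD THRESHOLDING: EXACT LOCAL RATES AND A ONE-THIRD LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized iterative hard thresholding (NIHT) computes a stepsize by line search in a subspace and then applies it to the whole gradient. The three subspaces proposed for this purpose share one recovery guarantee, yet behave very differently in experiments. For Gaussian measurements we determine the exact local convergence rate and stability threshold of all three. The deciding quantity is the fraction $\theta$ of the tangent space that the subspace occupies. If $\theta\ge1/3$, NIHT converges locally whenever the number of measurements exceeds the minimum by a fixed factor, and its stepsize tunes itself to the best constant stepsize. If $\theta<1/3$, the sensed matrix becomes unstable at an explicit sampling ratio. The proof shows that gradient iterations with arbitrary bounded stepsizes are, at most steps, sparse in the eigenbasis of the Hessian.

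**Key words.** Low rank matrix recovery, hard thresholding, adaptive stepsize, phase transition

**AMS subject classifications.** 15A83, 60B20, 65F10, 90C26

## 1. Introduction.

An $m\times n$ matrix $X_0$ of rank $r$, with $m\le n$, has $d:=r(m+n-r)$ degrees of freedom. One may therefore hope to recover it from $p$ linear measurements $b=\mathcal A(X_0)$ with $p$ only slightly larger than $d$. A simple approach is to alternate a gradient step with the map $H_r$ that keeps the $r$ largest singular values [7].

Following Blumensath and Davies [4], Tanner and Wei [11] chose the stepsize by exact line search in a subspace attached to the current iterate. For a rank $r$ matrix $X$, let $P_U$ and $P_V$ project onto its column and row spaces. Their *column*, *row* and *two-sided* stepsizes use, respectively,
$$S(X)=\{P_UZ\},\qquad S(X)=\{ZP_V\},\qquad S(X)=\{P_UZP_V\},\tag{1.1}$$
where $Z$ ranges over $\mathbb R^{m\times n}$.

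**Algorithm 1** (NIHT [11]). Given $X^0$ of rank $r$, repeat for $j=0,1,\dots$:

1. Let $Z_j$ be the orthogonal projection of $\mathcal A^*(\mathcal A(X^j)-b)$ onto $S(X^j)$.
2. Set $\mu_j=\|Z_j\|_F^2/\|\mathcal A(Z_j)\|_2^2$, with $\mu_j=1$ if $Z_j=0$.
3. Set $X^{j+1}=H_r\big(X^j-\mu_j\mathcal A^*(\mathcal A(X^j)-b)\big)$.

All three variants recover $X_0$ when the restricted isometry constant satisfies $R_{3r}<1/5$ [11]. The experiments in [11, Section 3.1] nevertheless separate them sharply. The column stepsize succeeds up to $d/p\approx0.9$. The row stepsize does as well for $m/n=1,\,3/4,\,1/2$, but much worse for $m/n=1/4,\,1/8$. The two-sided stepsize does much worse than either. We ask what distinguishes the three, and why the behavior changes below $m/n=1/2$.

We consider Gaussian sensing, in which the matrix of $\mathcal A$ has independent $\mathcal N(0,1/p)$ entries and $X_0$ is deterministic. Rescaling $\mathcal A$ only rescales the stepsizes. We let $d\to\infty$ with $d/p\to\rho\in(0,1)$. The rank may be fixed or growing, and the condition number of $X_0$ is arbitrary.

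**Definition 1.1.** *The* share *of a stepsize is $\theta:=\lim\dim S(X_0)/d$. For the three choices in (1.1) it is the limit of*
$$\frac{n}{m+n-r},\qquad\frac{m}{m+n-r},\qquad\frac{r}{m+n-r}.$$

We assume that this limit exists and is less than one. Put
$$\lambda_\pm:=(1\pm\sqrt\rho)^2,\qquad \ell(x):=1+\theta(x-1),$$
$$s_*:=\min\{1+\rho,\ \ell(\lambda_+)\},\qquad q:=\frac{\lambda_+}{s_*}-1.\tag{1.2}$$

**Theorem 1.2.** *For each $\epsilon>0$ there are $c,C>0$, depending only on $\rho,\theta,\epsilon$, with the following property. Let $E_j:=X^j-X_0$, and let $\mathcal N$ be the set of rank $r$ matrices within Frobenius distance $c\,\sigma_r(X_0)$ of $X_0$. Each statement below holds with probability tending to one.*

*(a) If $q<1$, then for all $X^0\in\mathcal N$ and all $J\ge0$,*
$$\|E_J\|_F\le C(qe^{\epsilon})^J\|E_0\|_F .$$

*(b) If $q<1$ and $X^0\in\mathcal N\setminus\{X_0\}$ is chosen independently of $\mathcal A$, then for all $J\ge1$,*
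$$\|E_J\|_F\ge C^{-1}(qe^{-\epsilon})^J\|E_0\|_F,\qquad \frac1J\sum_{j<J}\Big|\mu_j-\frac1{s_*}\Big|\le\epsilon+\frac CJ .$$

*(c) If $q>1$ and $X^0$ is as in (b), then some iterate lies outside $\mathcal N$, however close $X^0$ is to $X_0$.*

**Corollary 1.3** (One-third law). *If $\theta\ge1/3$, then for every $\rho<1$ the limiting stepsize is $1/(1+\rho)$ and the rate is $q=2\sqrt\rho/(1+\rho)<1$. If $\theta<1/3$, then $X_0$ is attracting for $\rho<\rho_*(\theta)$ and unstable for $\rho>\rho_*(\theta)$, where*
$$\rho_*(\theta):=\left(\sqrt{\frac{2-2\theta}{1-2\theta}}-1\right)^2<1.\tag{1.3}$$

*Proof.* If $\theta\ge1/3$, then $\ell(\lambda_+)=1+\theta(\rho+2\sqrt\rho)>1+\rho$. In general $\lambda_+<2(1+\rho)$, so $q-1$ has the sign of $\lambda_+-2\ell(\lambda_+)=(1-2\theta)\lambda_+-(2-2\theta)$. ∎

Earlier guarantees for NIHT and its relatives [8, 11, 15] are global, but rest on small restricted isometry constants. The condition $R_{3r}<1/5$ forces $\lambda_+/\lambda_-\le3/2$, and hence $\rho<0.011$. Sharp local analyses exist for other stepsizes. Vu and Raich [13] and Vu, Chunikhina and Raich [12] found the rate for constant stepsizes. Li, Peng, Pan and Zhao [9] treated line search over the whole tangent space, and note in their Remark 6 that this differs from the rules (1.1). In those settings each step contracts a suitable norm, whereas an NIHT stepsize can exceed the stability limit for constant steps. To our knowledge, no exact rate or stability threshold was known for any of the three rules.

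Section 2 proves Theorem 1.2. Section 3 compares the three stepsizes with each other and with the experiments of [11].

## 2. The NIHT stepsize near the sensed matrix.

Let $T$ be the tangent space at $X_0$ to the rank $r$ matrices, and let $\mathcal P_T$ project onto it. It has dimension $d$, contains $S(X_0)$, and consists of matrices of rank at most $2r$. Let $P$ project onto $S(X_0)$, and define
$$B:=\mathcal P_T\mathcal A^*\mathcal A|_T,\qquad g_j:=B\mathcal P_TE_j,\qquad s_j:=1/\mu_j .$$

To first order, NIHT is a gradient iteration with Hessian $B$, in which $s_j$ is the Rayleigh quotient of $Pg_j$. For a general vector, the Rayleigh quotients of $g$ and $Pg$ do not determine each other. We show that most of the $g_j$ are sparse in the eigenbasis of $B$, and that for sparse vectors the second quotient is close to $\ell$ of the first. The resulting recursion has a monotone quantity, from which the rate follows.

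We scale so that $\sigma_r(X_0)=1$ and write $\|\cdot\|$ for the Frobenius or Euclidean norm. Constants in $O(\cdot)$ depend only on $\rho,\theta$. Constants $C$ may also depend on auxiliary parameters, but never on the dimensions or on the radius $c$. All parameters are fixed before $d\to\infty$.

We use three standard facts, each valid with probability tending to one.

* **(F1)** The eigenvalues $\lambda_1,\dots,\lambda_d$ of the Wishart matrix $B$ are simple and lie in $[\lambda_--o(1),\lambda_++o(1)]$. Their empirical law tends to the Marchenko–Pastur law, which has mean one and a bounded density that is positive on $(\lambda_-,\lambda_+)$ [2]. The eigenbasis is Haar distributed and independent of the eigenvalues.
* **(F2)** $\big|\|\mathcal A(Z)\|-1\big|\le\sqrt{\theta\rho}+o(1)$ for all unit $Z\in S(X_0)$.
* **(F3)** $\|\mathcal A(Z)\|\le4\|Z\|$ for all $Z$ of rank at most $2r$.

The last two follow from Gordon's inequality [6] and Gaussian concentration, which give $\big|\|\mathcal A(Z)\|-1\big|\le w/\sqrt p+o(1)$ on any set of unit matrices of Gaussian width $w$. For (F3), $w\le\sqrt{2r}(\sqrt m+\sqrt n)\le\sqrt{8d}$.

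Fix $\beta>0$ so small that the interior of
$$\mathcal I:=[\lambda_-+\beta,\ \lambda_+-\beta]$$
contains $(1\pm\sqrt{\theta\rho})^2$ and $s_*$, and also contains $2s_*$ if $q>1$.

### 2.1. Linearization.

First order expansions of $H_r$ are well known [9, 12]. We need one with dimension-free constants that also covers the stepsize.

**Lemma 2.1.** *Suppose $X^j$ has rank $r$ and $\|E_j\|$ is below a small constant. Then $X^{j+1}$ has rank $r$, $\|E_{j+1}\|=O(\|E_j\|)$, the norms $\|g_j\|$ and $\|E_j\|$ are comparable, and $s_j\in\mathcal I$. Moreover,*
$$g_{j+1}=(I-B/s_j)g_j+O(\|g_j\|^2),\tag{2.1}$$
$$|\sqrt{s_j}-1|\le\sqrt{\theta\rho}+o(1)+O(\|g_j\|),\tag{2.2}$$
$$s_j=\frac{\langle Pg_j,BPg_j\rangle}{\|Pg_j\|^2}+O\Big(\frac{\|g_j\|^2}{\|Pg_j\|}\Big)\quad\text{if }Pg_j\ne0.\tag{2.3}$$

*Proof.* Let $P_U,P_V$ be the column and row projections of $X_0$, and $P_U^j,P_V^j$ those of $X^j$. The identity $(I-P_U^j)X_0=-(I-P_U^j)E_j$ and its analogue for rows give
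$$\|P_U^j-P_U\|,\ \|P_V^j-P_V\|\le\sqrt2\|E_j\|.\tag{2.4}$$
The matrix
$$E_j-\mathcal P_TE_j=(I-P_U)X^j(I-P_V)=(I-P_U)E_j(P_V^j-P_V)(I-P_V)$$
thus has rank at most $r$ and norm $O(\|E_j\|^2)$. By (F1), $\|g_j\|$ and $\|E_j\|$ are comparable. For $G:=\mathcal A^*\mathcal A(E_j)$, (F3) gives
$$\|G\|_{op}\le16\|E_j\|,\qquad \mathcal P_TG=g_j+O(\|E_j\|^2).$$

Together with (2.4), these bounds yield
$$Z_j=Pg_j+O(\|E_j\|^2),\qquad Z_j=PZ_j+O(\|E_j\|\|Z_j\|).$$
The matrices $Z_j,PZ_j,Pg_j$ have rank at most $r$, and $\|\mathcal A(\cdot)\|$ is $4$-Lipschitz on such matrices. The first relation therefore gives (2.3). The second, with (F2), gives (2.2) and hence $s_j\in\mathcal I$. These conclusions are immediate if $Z_j=0$.

Put $\Delta:=E_j-\mu_jG$, so that $X^{j+1}=H_r(X_0+\Delta)$. By the Eckart–Young theorem and (F3),
$$\|E_{j+1}\|^2\le2\langle\Delta,E_{j+1}\rangle=O(\|E_j\|\|E_{j+1}\|).$$
So $\|E_{j+1}\|=O(\|E_j\|)$, and $X^{j+1}$ has rank $r$. The discarded part $R:=\Delta-E_{j+1}$ satisfies $P_U^{j+1}R=0$, $RP_V^{j+1}=0$ and $\|R\|_{op}=O(\|E_j\|)$. By (2.4),
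$$\|\mathcal P_TR\|\le\|(P_U-P_U^{j+1})R\|+\|R(P_V-P_V^{j+1})\|=O(\|E_j\|^2).$$
Hence $\mathcal P_TE_{j+1}=\mathcal P_TE_j-\mu_jg_j+O(\|E_j\|^2)$. Applying $B$ gives (2.1). ∎

### 2.2. Gradients are sparse in the eigenbasis.

In this subsection $s_0,s_1,\ldots\in[0,4]$ are arbitrary, and
$$D_j(\lambda):=\sum_{l<j}\log|\lambda-s_l|.$$
A single real-rooted polynomial of high degree can have nearly constant order of magnitude on most of an interval, as Chebyshev polynomials do. The next lemma rules this out for a positive proportion of the partial products of one sequence. It is in the spirit of irregularity results for such products, for example [14].

**Lemma 2.2.** *Let*
$$\Phi_N(t):=\sup\int_0^4\Big|\frac1N\sum_{j<N}\omega_je^{\mathrm itD_j(\lambda)}\Big|^2d\lambda,$$
*where the supremum is over all $s_l\in[0,4]$ and all complex $\omega_j$ of modulus one. Then $\Phi_N(t)\to0$ as $N\to\infty$, for every real $t\ne0$.*

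*Proof.* We first find $c_t<1$ such that, for every interval $\Omega\subset[0,4]$ and every sum $f$ of at least $16/|\Omega|^2$ terms $\log|\lambda-s_l|$,
$$\Big|\int_\Omega e^{\mathrm itf}\Big|\le c_t|\Omega|.\tag{2.5}$$

Cut $\Omega$ at the points $s_l$. On each piece $\Omega'$,
$$f''=-\sum_l(\lambda-s_l)^{-2}\le-|\Omega'|^{-2}.$$
Indeed, either some $s_l$ is an endpoint of $\Omega'$, or $\Omega'=\Omega$ and each term of the sum is at least $1/16$.

After rescaling, it suffices to bound $\chi(t):=\int_0^1e^{\mathrm it\phi}$ when $\phi''\le-1$. Van der Corput's lemma [10, Chapter VIII] gives $|\chi(t)|\le8|t|^{-1/2}$. Take an integer $k\ge128/|t|$. Since $|\sin ky|\le k|\sin y|$,
$$1-|\chi(t)|^2=2\iint\sin^2\frac{t(\phi(x)-\phi(y))}2\,dx\,dy\ \ge\ \frac{1-|\chi(kt)|^2}{k^2}\ \ge\ \frac1{2k^2}.$$
This proves (2.5).

Now fix $K$ and let $M=\lfloor N/K\rfloor$. Grouping the indices into blocks of length $K$ gives
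$$\frac1N\sum_{j<N}\omega_je^{\mathrm itD_j}=\frac1M\sum_{a<M}e^{\mathrm itD_{aK}}b_a+O(K/N),\tag{2.6}$$
where each $b_a$ is one of the averages in the definition of $\Phi_K(t)$. In particular $\|b_a\|_{L^2}^2\le\Phi_K(t)$.

By dominated convergence, these averages depend continuously in $L^2[0,4]$ on their parameters, so they form a compact set. Given $\zeta>0$, there is therefore one partition of $[0,4]$ into intervals such that each average is within $\zeta$ in $L^2$ of the step function of its cell means. Apply (2.5) on each cell and then the Cauchy–Schwarz inequality. Whenever $a'-a$ exceeds a constant depending only on the partition, this gives
$$\Big|\int_0^4e^{\mathrm it(D_{a'K}-D_{aK})}\,b_{a'}\overline{b_a}\Big|\le c_t\Phi_K(t)+O(\zeta).$$

This covers all but a vanishing fraction of the terms in the squared norm of (2.6). Hence $\limsup_N\Phi_N(t)\le c_t\Phi_K(t)$ for every $K$. Letting $K\to\infty$ and using $c_t<1$ proves the lemma. ∎

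Call $g\in T$ *$\eta$-sparse* if deleting at most $\eta d$ of its coordinates in the eigenbasis of $B$ leaves a vector of norm at most $\eta\|g\|$.

**Lemma 2.3.** *Let $0<\eta<1$. For every sufficiently large fixed $N$, the following holds with probability tending to one. For all $g\in T$ and all $s_l\in[0,4]$, at most $\eta N$ of the vectors*
$$y_j:=\prod_{l<j}(B-s_l)\,g,\qquad0\le j<N,$$
*fail to be $\eta$-sparse.*

*Proof.* Call the pair $(i,j)$ *flat* if $y_j\ne0$, $\lambda_i\notin\{s_0,\dots,s_{N-1}\}$, and
$$\eta\le\sqrt d\,|y_j(i)|/\|y_j\|\le2/\eta.$$
The coordinates below this range have total norm at most $\eta\|y_j\|$, and at most $\eta^2d/4$ coordinates lie above it. For large $d$, a vector $y_j$ that is not $\eta$-sparse therefore gives at least $\eta d/2$ flat pairs.

Suppose there are more than $\eta N$ such vectors. By Cauchy–Schwarz, at least $\eta^4dN^2/4$ triples $(i,j,k)$ have both $(i,j)$ and $(i,k)$ flat. Put $F_j:=D_j-\log\|y_j\|$, or $F_j:=D_j$ if $y_j=0$. Since $|y_j(i)|=|g(i)|e^{D_j(\lambda_i)}$, each such triple satisfies
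$$e^{-|F_j(\lambda_i)-F_k(\lambda_i)|}\ge\eta^2/2.$$
Sum over all triples, omitting those $i$ with $\lambda_i\in\{s_l\}$, and use the Fourier representation of $e^{-|x|}$:
$$\frac{\eta^6}8\le\int_{\mathbb R}\frac1d\sum_i\Big|\frac1N\sum_{j<N}e^{\mathrm itF_j(\lambda_i)}\Big|^2\frac{dt}{\pi(1+t^2)}.\tag{2.7}$$

As a function of $\lambda_i$, the summand is bounded by one. Its derivative is $O(N|t|/a)$ outside the $N$ intervals of radius $a$ about the $s_l$. For fixed $N$, (F1) thus lets us replace the average over $i$ by the Marchenko–Pastur integral. The error is $o(1)$, uniformly in $g$, the $s_l$ and bounded $t$.

Since the density is bounded, the right side of (2.7) is at most
$$O\Big(\int_{\mathbb R}\frac{\Phi_N(t)}{1+t^2}\,dt\Big)+o(1).$$
By Lemma 2.2 and dominated convergence, this contradicts (2.7) when $N$ is large. ∎

### 2.3. The stepsize at a sparse gradient.

The next lemma uses the usual net argument for restricted isometries [3], applied in the eigenbasis of $B$.

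**Lemma 2.4.** *Let $\theta>0$ and $\zeta>0$. There is $\eta>0$ such that, with probability tending to one, every $\eta$-sparse unit vector $u$ satisfies*
$$\|Pu\|^2\ge\frac\theta2,\qquad\left|\frac{\langle Pu,BPu\rangle}{\|Pu\|^2}-\ell(\langle u,Bu\rangle)\right|\le\zeta.$$

*Proof.* Condition on the eigenvalues and work in the eigenbasis, where $P$ is a uniformly random projection of rank $(\theta+o(1))d$. For a fixed unit vector $u$,
$$Pu=au+\sqrt{a(1-a)}\,v,$$
where $a=\|Pu\|^2$ and $v$ is uniform on the unit sphere of $u^\perp$.

Let $B_0:=B-I$, which has bounded norm and trace $o(d)$. Fix $\zeta'>0$. By concentration on the sphere, the quantities $|a-\theta|$, $|\langle v,B_0u\rangle|$ and $|\langle v,B_0v\rangle|$ are at most $\zeta'$, except with probability $O(e^{-c'd})$ for some $c'=c'(\zeta')>0$. The quadratic forms of
$$P-\theta I\qquad\text{and}\qquad PB_0P-\theta^2B_0$$
are then $O(\zeta')$ at $u$.

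Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $\lfloor\eta d\rfloor$. These nets can be chosen with at most $(9e/\eta)^{\eta d}$ points in total. For small $\eta$, a union bound shows that both forms are $O(\zeta')$ on the nets, and hence on the spheres. They are thus $O(\zeta'+\eta)$ at every $\eta$-sparse unit vector. Dividing $\langle Pu,B_0Pu\rangle$ by $\|Pu\|^2$, with $\zeta'$ and $\eta$ small, gives the claim. ∎

Define, for $s\in\mathcal I$,
$$h(s):=\min\{\lambda_+-s,\ \lambda_++s-2s_*\}\;e^{-(s-\ell(\lambda_+))_+}.$$
Since $2s_*\le\lambda_-+\lambda_+$, we have $h\ge\beta e^{-4}$ on $\mathcal I$.

**Proposition 2.5.** *Let $\eta>0$. For every sufficiently large $N$ and every $\tau>0$, there is $c>0$ such that the following holds with probability tending to one. Every run with $0<\|E_0\|\le c$ and $\|g_N\|\ge\tau\|g_0\|$ satisfies*
$$s_j\le\ell(\lambda_+)+\eta\qquad\text{and}\qquad\|g_{j+1}\|\le e^\eta\,\frac{h(s_j)}{s_j}\,\|g_j\|\tag{2.8}$$
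*for all but at most $\eta N$ indices $j<N$.*

*Proof.* By (2.1) and the lower bound on $\|g_N\|$, for $j\le N$,
$$\Big\|g_j-\prod_{l<j}(I-B/s_l)g_0\Big\|\le C\|g_0\|^2,\qquad C^{-1}\le\frac{\|g_j\|}{\|g_0\|}\le C.\tag{2.9}$$
Put
$$u_j:=\frac{g_j}{\|g_j\|},\quad x_j:=\langle u_j,Bu_j\rangle,\quad w_j:=\|(s_j-B)u_j\|,\quad e_j:=|s_j-\ell(x_j)|.$$
Then (2.1) gives
$$s_j\frac{\|g_{j+1}\|}{\|g_j\|}=w_j+O(\|g_j\|),\qquad w_ju_{j+1}=(s_j-B)u_j+O(\|g_j\|).\tag{2.10}$$

If $\theta=0$, then (2.2) makes every $s_j$ arbitrarily close to $1=s_*=\ell(\lambda_+)$. Also $\|I-B\|_{op}\le h(1)+o(1)$, so (2.8) follows. Assume from now on that $\theta>0$.

*Step 1: the stepsize follows $\ell$.* Fix a small $\zeta>0$. By (2.9), $u_j$ is within $Cc$ of $\pm y_j/\|y_j\|$, where $y_j$ is as in Lemma 2.3 with $g=g_0$. That lemma holds for all stepsizes simultaneously, so it applies to those chosen by the algorithm. The $e_j$ are bounded, so Lemmas 2.3 and 2.4 and (2.3) give
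$$\frac1N\sum_{j<N}e_j\le\zeta\tag{2.11}$$
when $N$ is large in terms of $\zeta$, and $c$ is small in terms of $\zeta,N,\tau$.

*Step 2: a monotone quantity.* This step extends Akaike's argument for steepest descent [1], which corresponds to $\theta=1$. Let
$$k:=\frac{1-\theta}{\theta}>0,\qquad M_j:=w_j^2+k(s_j-1)^2.$$
The definition of $\ell$ gives $x_j-s_j=k(s_j-1)+O(e_j)$. By (2.10),
$$\begin{aligned}w_j\langle u_{j+1},(s_{j+1}-B)u_j\rangle&=w_j^2+(s_{j+1}-s_j)(s_j-x_j)+O(\|g_j\|)\\&=w_j^2-k(s_{j+1}-s_j)(s_j-1)+O(e_j+\|g_j\|).\end{aligned}$$
Expanding the square below and substituting this expression gives
$$\|(s_{j+1}-B)u_{j+1}-w_ju_j\|^2+k(s_{j+1}-s_j)^2=M_{j+1}-M_j+O(e_j+\|g_j\|).\tag{2.12}$$

Let $z_j:=\|((s_j-B)^2-w_j^2)u_j\|$. Again by (2.10),
$$z_j\le w_j\|(s_{j+1}-B)u_{j+1}-w_ju_j\|+w_j|s_{j+1}-s_j|+O(\|g_j\|).$$
The $M_j$ are bounded, so summing (2.12) shows that the average of $z_j^2$ is at most $O(\zeta+1/N)+Cc$. With (2.11) and Markov's inequality, we can therefore make $e_j+z_j$ smaller than any prescribed number for all but $\eta N$ indices.

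*Step 3: bounding $w_j$.* Given $\eta'>0$, we claim that
$$2s_*-\lambda_+-\eta'\le s_j-w_j,\qquad s_j+w_j\le\lambda_++\eta'\tag{2.13}$$
whenever $e_j+z_j$ is small enough and $d$ is large enough.

Otherwise, take a sequence of counterexamples and pass to a limit of $s_j$, $w_j$ and the spectral measures $\sum_iu_j(i)^2\delta_{\lambda_i}$. The limit is a probability measure on $[\lambda_-,\lambda_+]$ with some mean $x$, supported in $\{s-w,s+w\}$, where $s=\ell(x)$. It suffices to show that both $s\pm w$ lie in $[2s_*-\lambda_+,\lambda_+]$. This interval contains $[\lambda_-,\lambda_+]$, so we are done if both points carry mass.

If not, the measure is a point mass at $x$, and $\{s-w,s+w\}=\{x,\,2\ell(x)-x\}$. The affine function $2\ell(x)-x$ lies in the required interval at both $x=\lambda_-$ and $x=\lambda_+$, because
$$\lambda_-\le\ell(\lambda_-)\le1\le\frac{\lambda_-+\lambda_+}2,\qquad s_*\le\ell(\lambda_+)\le\lambda_+.$$
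It therefore lies there for all $x\in[\lambda_-,\lambda_+]$, which proves (2.13).

Finally, $s_j\le\ell(\lambda_+)+e_j+o(1)$. Since $h$ is bounded below, this bound, (2.10) and (2.13) give (2.8). ∎

### 2.4. Proof of Theorem 1.2.

*Part (a).* Choose $K=O(1)$, $K\ge2$, such that $\|g_{j+1}\|\le K\|g_j\|$ and $h(s)/s\ge1/K$ on $\mathcal I$. Given a small $\zeta>0$, apply Proposition 2.5 with $\eta=\zeta/(1+2\log K)$ and $\tau=K^{-N}$. We obtain
$$\|g_N\|\le e^{\zeta N}\|g_0\|\prod_{j<N}\frac{h(s_j)}{s_j}.$$
Indeed, this is immediate if $\|g_N\|\le\tau\|g_0\|$. Otherwise (2.8) applies, and each exceptional index costs a factor of at most $K^2$.

Since $q<1$, we have $2s_*>\lambda_+$, and therefore $h(s)/s\le q$ on $\mathcal I$. For $s\ge s_*$ this follows from the bound $h(s)/s\le\lambda_+/s-1$, and for $s\le s_*$ from $h(s)/s\le1-(2s_*-\lambda_+)/s$.

For small $\zeta$, the norm of $g_j$ thus decreases over each block of $N$ steps. After reducing $c$, Lemma 2.1 allows the argument to be repeated on every block. Hence, for all $J$,
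$$\|g_J\|\le Ce^{\zeta J}\|g_0\|\prod_{j<J}\frac{h(s_j)}{s_j}\le C(qe^\zeta)^J\|g_0\|.\tag{2.14}$$
Taking $\zeta\le\epsilon$ proves (a).

*Part (b).* Let $\zeta\le\beta/2$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $B$ for $[\lambda_+-\zeta,\infty)$ and $[0,\lambda_-+\zeta]$. The nonzero vector $\mathcal P_TE_0$ is independent of $B$. By (F1) there is $\xi=\xi(\rho,\zeta)>0$ such that, with probability tending to one,
$$\|\Pi_\pm g_0\|\ge\xi\|g_0\|.\tag{2.15}$$

Put
$$a_\pm(s):=|\lambda_\pm-s|,\qquad Q_J^\pm:=\prod_{j<J}\frac{a_\pm(s_j)-\zeta}{s_j}.$$
We use the plus sign always, and the minus sign only if $s_*=1+\rho$. For the signs used, $h\le a_\pm$. By (2.1) and (2.14),
$$\frac{\|\Pi_\pm g_J\|}{Q_J^\pm}\ge\|\Pi_\pm g_0\|-C\sum_{j<J}\frac{\|g_j\|^2}{Q_{j+1}^\pm}\ge\xi\|g_0\|-C\|g_0\|^2\sum_{j\ge0}\big(qe^{O(\zeta)}\big)^j.$$
The series converges for small $\zeta$. For small $c$ we conclude that
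$$\|g_J\|\ge\tfrac12\xi\,Q_J^\pm\|g_0\|.\tag{2.16}$$

Comparing (2.16) with the first inequality in (2.14) gives
$$\sum_{j<J}\log\frac{a_\pm(s_j)}{h(s_j)}\le C+O(\zeta J).$$
From the definition of $h$ and $a_\pm\le4$,
$$\log\frac{a_+(s)}{h(s)}\ge\frac{(s_*-s)_+}2+(s-\ell(\lambda_+))_+,$$
and, if $s_*=1+\rho$,
$$\log\frac{a_-(s)}{h(s)}\ge\frac{(s-s_*)_+}2.$$
Whichever value $s_*$ takes in (1.2), it follows that
$$\sum_{j<J}|s_j-s_*|\le C+O(\zeta J).$$
For small $\zeta$ this gives the claim about the stepsizes. It also gives $\log Q_J^+\ge J\log q-C-O(\zeta J)$, and (2.16) completes the proof of (b).

*Part (c).* Here $s_*=\ell(\lambda_+)$. Put $\lambda':=\lambda_+-\beta/2$ and $\lambda'':=\lambda_+-\beta$, so that $\lambda''>2s_*$. Let $\Pi$ be the spectral projection for $[\lambda',\infty)$. As in (2.15), $\|\Pi g_0\|\ge\xi\|g_0\|$. Suppose that all iterates stay in $\mathcal N$.

Consider a block of $N$ steps leading from $g$ to $g'$, where $\|\Pi g\|\ge\xi\|g\|/2>0$. Let $f(\lambda):=\prod(1-\lambda/s_j)$, with the product taken over the block. By (2.1),
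$$\|g'-f(B)g\|\le C\|g\|^2.$$
Since $|f|\ge(\beta/8)^N$ on $[\lambda',\infty)$, for small $c$ we have $\|g'\|\ge\tau\|g\|$ with $\tau:=(\beta/8)^N\xi/4$. For small $\eta$, Proposition 2.5 then gives $s_j\le\lambda''/2$ at all but $\eta N$ steps.

At these steps, for $0\le\lambda\le\lambda''$,
$$|1-\lambda/s_j|\le\lambda''/s_j-1\le(\lambda''/\lambda')\,|1-\lambda'/s_j|.$$
At the other steps, $|1-\lambda/s_j|\le(8/\beta)|1-\lambda'/s_j|$. Taking $\eta$ small and then $N$ large gives
$$\max_{[0,\lambda'']}|f|\le\tfrac12|f(\lambda')|.$$
In particular $|f(\lambda')|\ge2$, since $f(0)=1$. Also $|f|$ increases on $[\lambda'',\infty)$. Thus $|f|\le|f(\lambda')|$ on $[0,\lambda']$, and $|f|\ge|f(\lambda')|$ beyond $\lambda'$.

So $f(B)$ at least doubles $\|\Pi g\|$ and does not decrease $\|\Pi g\|/\|g\|$. Allowing for the remainder, for small $c$,
$$\|\Pi g'\|\ge\tfrac32\|\Pi g\|,\qquad\frac{\|\Pi g'\|}{\|g'\|}\ge\frac{\|\Pi g\|}{\|g\|}-C\|\Pi g\|.$$

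Over consecutive blocks of this kind, $\|\Pi g\|$ grows geometrically and remains $O(c)$. The total loss in the ratio is therefore at most $Cc$, which is below $\xi/2$ for small $c$. By induction, every block satisfies $\|\Pi g\|\ge\xi\|g\|/2$. Then $\|\Pi g_{aN}\|\to\infty$ as $a\to\infty$, a contradiction. ∎

## 3. Comparison of the stepsizes.

Theorem 1.2 is local and asymptotic, while the tests in [11] use small matrices and start from $H_r(\mathcal A^*(b))$. The agreement described here is therefore evidence that local behavior governs those tests, and is not a proof of it.

### 3.1. Comparison of the column, row and two-sided stepsizes.

Let $m/n\to\gamma\in(0,1]$ and $r/n\to\alpha\in[0,\gamma)$. Corollary 1.3 gives the following classification.

| Stepsize | Share $\theta$ | Attracting for every $\rho<1$ exactly when |
|---|---|---|
| column | $1/(1+\gamma-\alpha)$ | always |
| row | $\gamma/(1+\gamma-\alpha)$ | $2\gamma+\alpha\ge1$ |
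| two-sided | $\alpha/(1+\gamma-\alpha)$ | $\alpha\ge(1+\gamma)/4$ |

The row and column stepsizes have the same local rate for all $\alpha$ and $\rho$ if and only if $\gamma\ge1/2$. Of the five aspect ratios tested in [11], this selects exactly the three at which they performed equally. For $\gamma=1/4$, the row threshold (1.3) lies between $0.40$ and $0.54$, depending on $\alpha$. For $\gamma=1/8$ it lies between $0.26$ and $0.28$.

For $r=o(n)$, the two-sided stepsize loses stability already at $\rho=3-2\sqrt2\approx0.17$. Its stability is not monotone in the rank. With $m=n$ and $p=n^2$, it is stable at $r=n/10$, unstable at $r=n/5$, and stable again at $r=n/2$. A test that raises the rank until recovery fails, as in [11], would not reach this last region.

### 3.2. Comparison with constant stepsizes and the observed phase transition.

For $\theta\ge1/3$, the limiting stepsize $1/(1+\rho)=2/(\lambda_-+\lambda_+)$ is the best constant stepsize [9, 13]. Full line search instead alternates, in general, between two values [1, 9]. Restricting the line search damps that oscillation through the term $k(s_{j+1}-s_j)^2$ in (2.12). Dai and Yang [5] designed a different rule to have this limit on quadratics.

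The tests in [11] stop a run when its recent convergence factor exceeds $\kappa=0.999$. The rate $2\sqrt\rho/(1+\rho)$ reaches $\kappa$ at
$$\rho=\frac{1-\sqrt{1-\kappa^2}}{1+\sqrt{1-\kappa^2}}\approx0.914,$$
independently of $m/n$ and $p/(mn)$.

Table 2.1 of [11] brackets the Gaussian phase transition in 79 cases, excluding one with too few measurements for rank one. The value $0.914$ lies in 76 of these brackets and within $0.01$ of the other three. For $\kappa=0.995$ the formula gives $0.818$, and a lower transition was indeed observed with that setting. This suggests that the remaining gap to $\rho=1$ in those tests comes largely from the stopping rule.

## 4. Conclusions.

Near the sensed matrix, the reciprocal of the NIHT stepsize is, at most steps, the Rayleigh quotient of the gradient shrunk toward the mean eigenvalue by the factor $\theta$. Moderate shrinkage removes the oscillation of steepest descent and selects the best constant stepsize. Stronger shrinkage leaves the step too long for the largest eigenvalue. A share of one third is exactly what is needed to avoid this for every $\rho<1$.

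We have not determined when the usual starting point enters the neighborhood in Theorem 1.2. Nor have we excluded exceptional convergent runs, from starting points depending on $\mathcal A$, in the unstable regime. Entry sensing is also not covered. Lemma 2.2 and the identity (2.12) do not depend on the measurement model, but (F1)–(F3) and Lemma 2.4 would need replacements.
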